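# The Power of Stochastic Gradient Descent in Low-precision Number Formats

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what stochastic gradient descent (SGD) can learn when its gradients carry worst-case rounding errors. Let $b$ be the batch size, $\rho$ the smallest positive number in the format, and $N$ the number of gradient entries computed. Once $b\rho$ exceeds a constant times $\log N$, we prove that SGD is equivalent to learning from statistical queries of tolerance $\Theta(\rho)$ together with samples corrupted at rate $\Theta(b\rho^2/\log N)$. Both reductions have polynomial overhead. We deduce the error floor of SGD over all differentiable models, and the number of bits needed for a given accuracy up to an additive constant. Earlier work showed that SGD matches every sample-based learner when $b\rho$ is small, and reduces to statistical queries when $b\rho^2$ is large. Our results describe the range in between. We also treat full-batch descent and stochastic rounding.

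## 1 Introduction

Low-precision arithmetic makes training cheaper, so it is important to know how much precision training needs. Cacciola et al. (2023) studied this for a fixed quasi-convex loss. They bounded the error floor of SGD under both worst-case and zero-mean numerical errors.

Such a bound does not say whether the floor belongs to the number format or to the model. Another architecture, parametrization or loss might remove it. We therefore ask what SGD can achieve in a given format when the model is unrestricted.

Abbe et al. (2021) answered this at two extremes. If $\rho<1/(8b)$, SGD can simulate every algorithm that learns from samples. If $\rho$ is much larger than $\sqrt{\log N/b}$, it can do no more than statistical query (SQ) algorithms, which cannot learn parities. The two conditions differ by a factor of about two in the number of bits.

We show that, between the extremes, rounding errors act as corruption of the training data at the rate
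$$\gamma\asymp \frac{b\rho^2}{\log N}.$$
This has three consequences.

- SGD keeps the full power of sample-based learning for $b=\rho^{-\alpha}$ with any $\alpha<2$, provided $\rho$ is a small enough inverse polynomial.
- A fixed format and batch size impose an error floor that no model removes. For large batches, error $\varepsilon$ requires $\frac12\log_2\frac{b}{\varepsilon\log N}+O(1)$ fractional bits, and this many suffice.
- Under stochastic rounding only the bias matters. Unbiased rounding loses no learning power in any format.

Section 2 reviews earlier work, and Section 3 defines the models. Section 4 states the theorems and Section 5 concludes. All proofs are in the supplementary materials.

## 2 Related works

Most analyses of low-precision SGD fix a class of losses. Examples are Li and De Sa (2019), Cacciola et al. (2023) and Wang and Mahoney (2026). Kim (2026) proves lower bounds when the total number of bits per gradient is limited. Here the precision of each entry is limited, and the model may have many parameters.

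Abbe and Sandon (2020) showed that SGD on a designed network can emulate any efficient learner. The closest work to ours is Abbe et al. (2021), described above. We take from these papers the rounding model, the reformulation through batch queries, and the idea of placing a circuit in the flat part of an activation function. To our knowledge, the intermediate range has remained open, and its connection with corrupted data is new.

Statistical queries are due to Kearns (1998). Our corruption model is a sequential form of the nasty noise of Bshouty et al. (2002).

Our decoder builds on the reconstruction attack of Dinur and Nissim (2003). It combines hashing with a code, as in sparse recovery (Gilbert et al., 2010). Subsampling a corrupted pool appears in Blanc and Valiant (2025). We also use the Fourier argument of Blum et al. (1994) and the randomly shifted grid of Impagliazzo et al. (2022).

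## 3 Preliminaries

The letters $c,C$ denote positive absolute constants, and $n$ is sufficiently large. Examples $z=(x,y)\in\mathcal Z=\{0,1\}^n\times\{0,1\}$ follow an unknown distribution $D$. The error of a classifier $h$ is $\Pr_D[h(x)\ne y]$.

### 3.1 Learners

The errors in each model below are chosen by an *adversary*. It knows $D$ and sees all queries and examples so far, but not the learner's unused coins. An *all-knowing* adversary also sees all coins and all future examples.

**Definition 3.1.** A *$(\gamma,\tau)$-robust learner* may make two kinds of calls.

1. A statistical query $\phi:\mathcal Z\to\{0,1\}$ returns a number within $\tau$ of $\mathbb E_D\phi$.
2. A sample call returns an example whose law, given the past, is within $\gamma$ of $D$ in total variation.

For $\gamma=0$ the learner has clean samples. For $\gamma\ge1$ it is an SQ learner.

**Definition 3.2.** A learner $A$ *$\delta$-simulates* a learner $A'$ if the following holds. For every $D$ and every adversary for $A$, there is an adversary for $A'$ such that the two output laws are within $\delta$ in total variation.

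Thus $A$ inherits every worst-case guarantee of $A'$, up to probability $\delta$.

### 3.2 Floating points

Let $1/\rho\ge2$ be an integer. A *format* is a symmetric set $\mathbb F\subseteq\rho\mathbb Z$ containing $0$, $\rho$ and $1$. This covers fixed-point numbers. It also covers floating-point numbers, where $\rho$ is the smallest subnormal number. Write $\mathrm{fl}$ for rounding to the nearest element of $\mathbb F$.

An *SGD scheme* consists of a differentiable loss $\ell(w,z)$ with $w\in\mathbb R^p$, a step size $\eta$, a number of steps $T$, a random starting point, and a map from the final weights to a classifier. Its *size* is $N=Tp$. Each step draws a fresh batch $S_t\sim D^b$ and computes
$$\bar g_t=\frac1b\sum_{z\in S_t}[\nabla_w\ell(w_t,z)],\qquad g_t=\mathrm{fl}(\bar g_t+r_t),\qquad w_{t+1}=\mathrm{fl}(w_t-\eta g_t).\tag{1}$$
The brackets clip each entry to $[-1,1]$. The adversary chooses the numerical error $r_t$, subject to $\|r_t\|_\infty\le\rho/4$. The queries it sees are the maps $z\mapsto[\nabla_w\ell(w_t,z)]$.

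For $\mathbb F=\rho\mathbb Z$, the entries of $g_t$ are arbitrary grid points within $3\rho/4$ of those of $\bar g_t$, up to ties. This is the rounding rule of Abbe et al. (2021).

## 4 Main results

### 4.1 Deterministic analysis

**Theorem 4.1.** *Let $0<\delta<1/2$.*

*(a) Let $1\le L\le b\rho$ and $\gamma=Cb\rho^2/L$. Every $(\gamma,2\rho)$-robust learner with at most $m$ calls and coin flips is $\delta$-simulated by SGD on a neural network. The scheme has size $e^{L}\,\mathrm{poly}(n,b,m,1/\delta)$.*

*(b) Let $L=C\log(N/\delta)\le b\rho$ and $\gamma=\min\{1,b\rho^2/L\}$. Every SGD scheme of size $N$ is $\delta$-simulated by a $(\gamma,\rho/200)$-robust learner with $\mathrm{poly}(n,b,N,1/\delta)$ calls.*

Both reductions preserve polynomial running time when $L=O(\log n)$. If the learner in (a) runs in polynomial time, the network has polynomial size and all its weights may be trained. Otherwise, its fixed circuit counts as part of the loss.

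**Remark:** The theorem depends on the format only through $\rho$. For a fixed underflow threshold, the mantissa length does not affect what can be learned.

**Remark:** Random label noise is a valid corruption, and statistical queries can be answered from samples with such noise (Kearns, 1998). So, under the condition in (b), an efficient scheme that learns parities would also learn noisy parities at noise rate $\min\{\gamma,1/4\}$.

**Corollary 4.1.1.** *Let $A$ be a learner using at most $m$ clean samples and coin flips. Suppose $\rho+b\rho^2\le c\delta/m$. Then an SGD scheme of size $\mathrm{poly}(n,b,1/\rho)$ has expected error at most that of $A$ plus $\delta$, for every $D$. This holds even against an all-knowing adversary.*

The condition holds for $b=\lceil\rho^{-\alpha}\rceil$, any fixed $\alpha<2$, and a suitable inverse polynomial $\rho$. By Theorem 4.1(b), every $\alpha>2$ gives only SQ power. The critical exponent is therefore $2$.

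We next find the error floor. Fix a class $\mathcal H$ of at most $2^n$ classifiers. Consider the least worst-case expected error of a scheme of size at most $N$, where the worst case is over adversaries and over distributions labelled by a member of $\mathcal H$. Let $\mathcal E$ be the supremum of this quantity over $\mathcal H$. The cost of evaluating the loss is not restricted here.

**Theorem 4.2.** *Suppose $1/b\le\rho\le c$ and $(nb)^C\le N\le2^{n/4}$. Put $k=b\rho+(b\rho)^2/\log N$. Then*
$$c\,\min\{1,k/b\}\,N^{-C/k}\ \le\ \mathcal E\ \le\ C\,\min\{1,k/b\}\,N^{-c/k}.$$
*The upper bound holds even against an all-knowing adversary. The lower bound does not need $\rho\le c$.*

If $b\rho$ is bounded by any constant, polynomial size gives any inverse polynomial error. If $b\rho\ge\log N$, then
$$\mathcal E=\Theta\big(\min\{1,\ b\rho^2/\log N\}\big).\tag{2}$$
In that range the floor grows linearly with the batch size. More parameters or more steps reduce it only logarithmically. When the right side of (2) is small, SGD learns parities to small error but cannot learn them to arbitrary accuracy. It is then equivalent neither to SQ learning nor to learning from clean samples.

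**Corollary 4.2.1.** *Let $N$ be as in Theorem 4.2, and let $C(\log N)/b\le\varepsilon\le c$. The least $t$ for which $\rho=2^{-t}$ gives $\mathcal E\le\varepsilon$ is*
$$t=\frac12\log_2\frac{b}{\varepsilon\log N}+O(1).$$

In *full-batch* descent, one sample $S\sim D^b$ is reused at every step. Write $\mathcal E_{\rm full}$ for its floor.

**Theorem 4.3.** *(a) If $b\rho^2\ge C\log(N/\delta)$, every full-batch scheme of size $N$ is $\delta$-simulated by an SQ learner with tolerance $c\delta\rho/N$ and polynomially many queries.*

*(b) Under the assumptions of Theorem 4.2,*
$$\mathcal E_{\rm full}=\Theta\Big(\min\Big\{1,\ \frac nb+\frac{b\rho^2}{\log N}\Big\}\Big).$$

**Remark:** The full-batch SQ simulation of Abbe et al. (2021) needs $b\rho^2$ to be at least of order $N$. Part (a) needs only order $\log N$. Part (b) shows that more data can hurt. The best sample size is of order $\sqrt{n\log N}/\rho$.

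### 4.2 Stochastic analysis

We now replace the gradient rounding in (1) by *stochastic rounding with bias $\beta\le\rho/4$*. The adversary perturbs each entry of $\bar g_t$ by at most $\beta$, staying in $[-1,1]$ and leaving zero entries unchanged. Each entry is then rounded to a neighbour in $\mathbb F$, independently and without bias.

**Theorem 4.4.** *If $\beta>0$, Theorem 4.1 holds with $2\beta$ in place of $\rho$. If $\beta=0$, every learner using at most $m$ clean samples and coin flips is $\delta$-simulated by a scheme of size $\mathrm{poly}(n,b,m,1/\delta)$, for every batch size and format.*

## 5 Conclusion

Worst-case rounding errors are equivalent to corrupted data at rate $b\rho^2/\log N$, with statistical queries still available. This rate fixes the error floor and the number of bits needed, and unbiased rounding removes the floor.

The limitations we prove hold for every model. They concern guarantees based on the size of the numerical errors, and a particular processor may behave better. The matching constructions use designed networks. Which standard architectures approach these limits remains open.

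# Supplementary Materials

## 6 Proofs

A *batch learner with tolerance $\tau$* works in rounds. In each round it submits a list of queries $\phi:\mathcal Z\to[-1,1]$, and a fresh batch $S\sim D^b$ is drawn. For each query, the adversary returns a number within $\tau$ of its mean on $S$.

We use three lemmas.

**Lemma 6.1.** *(i) Every SGD scheme of size $N$ is $0$-simulated by a batch learner with tolerance $\rho/4$ and $N$ queries.*

*(ii) Consider a batch learner with tolerance $\rho$, $T$ rounds, $q$ Boolean queries per round and $s$ coin flips. It is $0$-simulated by $T$ steps of SGD on a neural network with $O(Tq/\rho+s)$ parameters. Its other weights always have zero gradient. Their number is polynomial in $1/\rho$ and the learner's running time.*

**Lemma 6.2.** *Let $L\ge1$. There is a random list of $e^L\,\mathrm{poly}(n,b,1/\delta)$ queries with values $\pm1$, and a decoder running in time polynomial in that number, with the following property. Fix a batch $S$. With probability at least $1-\delta$ over the list, every set of answers with tolerance $\tau$ is decoded to a multiset of size $b$ that differs from $S$ in at most*
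$$C\big(b\tau+b^2\tau^2/L\big)$$
*elements.*

**Lemma 6.3.** *Let $\tau\le1$, $L=C\log(N/\delta)\le b\tau$ and $\gamma=\min\{1,b\tau^2/L\}$. Every batch learner with tolerance $\tau$ and $N$ queries is $\delta$-simulated by a $(\gamma,\tau/50)$-robust learner with $\mathrm{poly}(n,b,N,1/\delta)$ calls.*

We also use a standard fact. By binary expansion, $O(\log(2/\tau))$ Boolean statistical queries with tolerance $\tau$ give the mean of any $[-1,1]$-valued function to within $3\tau$.

### 6.1 Proof of Theorem 4.1

Part (b) follows from Lemma 6.1(i) and Lemma 6.3 with $\tau=\rho/4$.

For (a), by Lemma 6.1(ii), it suffices to serve the robust learner's calls using Boolean batch queries with tolerance $\rho$.

To answer a statistical query, ask it on $C\rho^{-2}\log(m/\delta)$ batches and average the answers. By Hoeffding's inequality, all such averages are within $2\rho$ of the true means with probability at least $1-\delta$.

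To serve a sample call, apply Lemma 6.2 to one batch, with a fresh list and failure probability $1/b$. A Boolean query gives a $\pm1$ query with tolerance $2\rho$. Then use fresh coins to return a uniform element of the decoded multiset.

Given the past, a uniform element of the true batch has law $D$. The returned example therefore has conditional law within
$$C(\rho+b\rho^2/L)+2/b$$
of $D$. The last term covers decoding failure and the use of finitely many coins. Since $1/b\le\rho\le b\rho^2/L$, this is at most $\gamma$.

An adversary for the robust learner can now generate the lists and batches itself and run the given batch adversary on them. It replaces any invalid statistical answer by the exact mean. This changes the output law by at most $\delta$. ∎

#### 6.1.1 Intuition behind Lemmas 6.2 and 6.3

Suppose $j$ examples of a batch are replaced. Statistical queries can remove the systematic effect on a gradient sum. What remains is a fluctuation of size $\sqrt j$, or $\sqrt{j\log N}$ at the worst of $N$ entries.

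Rounding hides changes of size $b\rho$ in the sum. It therefore hides $j\asymp b^2\rho^2/\log N$ examples. Lemma 6.3 proves that this many can be hidden, and Lemma 6.2 proves that no more can.

#### 6.1.2 Proof of Lemma 6.1

For (i), query the clipped gradient entries and use the answers as $\bar g_t+r_t$.

For (ii), fix a smooth activation $\sigma$ with
$$\sigma(u)=0\ \ (u\le-2),\qquad \sigma(u)=u\ \ (|u|\le1),\qquad \sigma(u)=1\ \ (u\ge2).$$
The network has two linear outputs $f=(f_0,f_1)$. The loss is $\frac12\|f-e_y\|^2$, where $e_y$ is the one-hot label, and $\eta=1$. Integer weights are realized by parallel edges of weight $\pm1$. There are three kinds of units.

*Registers.* A register has output $v=\sigma(w)$, where $w$ is a parameter. Its weight will stay in $\mathbb F\cap[-1,1]$, so $v=w$. There is one register, initially zero, for each round, each query and each threshold $a\in\rho\mathbb Z\cap[0,1]$. Each round also has a clock register, initially zero. Another $s$ registers hold the coins as initial values $\pm1$.

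*Gates.* A gate is a unit whose input always has absolute value at least $3$. Its output is Boolean and its derivative is zero. For $a\in\rho\mathbb Z$, the gate $\sigma(6(v-a)/\rho-3)$ tests whether $v>a$. The gate $\sigma(9-6u-6u')$ computes NAND. So gates compute any Boolean function of $x$ and the registers.

*Relays.* Each register is joined to each output through $2/\rho$ units $\sigma(v-4u)$, each controlled by its own gate $u$. Half have outgoing weight $\rho$, and half have outgoing weight $-\rho$. A closed relay, with $u=1$, has output and derivative zero. An open relay, with $u=0$ and $v=0$, has output zero and derivative one.

The circuit reads the current round from the clocks. It opens only relays of that round's registers, which are still zero. Hence $f=0$ throughout training, and the gradient for such a register is $-\partial f_y/\partial w$. By choosing which relays to open, the circuit can make this any function of $(x,y)$ with values in $\rho\mathbb Z\cap[-1,1]$.

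Other registers reach the outputs only through gates and closed relays, so their gradients vanish. Every remaining edge enters a unit with zero derivative or leaves a unit with zero output, so its gradient also vanishes. Rule (1) leaves all these weights unchanged.

Give the current clock the gradient $-1$, so that it becomes nonzero. Give the register for $(\phi,a)$ the gradient $\phi(z)-a$. After the step, it stores the negative of its rounded gradient $g_a$ exactly.

Let $\mu$ be the batch mean of $\phi$. If $\mu\ge a+\rho$, then $g_a>0$. If $\mu\le a$, then $g_a\le0$. So the least $a$ with $g_a\le0$ is within $\rho$ of $\mu$, and the circuit uses it as the answer.

Once the last clock is set, two gates write the one-hot value of the learner's classifier to the outputs. These gates output zero before then. The gradient maps reveal only the queries, so every SGD adversary induces a valid batch adversary. ∎

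**Remark:** For $\mathbb F=\rho\mathbb Z$, a scalar output with loss $\frac12(f-y)^2$ also suffices, with a constant-factor change in tolerance. Hold $f$ at $-1$ by a fixed offset. For Boolean $\psi$, the derivatives $\partial f/\partial w=-\psi(x)$ and $-\psi(x)/2$ give the clipped gradients $\psi(x)$ and $(1+y)\psi(x)/2$. These determine the batch means of $y\psi(x)$ and $(1-y)\psi(x)$ to within $3\rho$.

#### 6.1.3 Proof of Lemma 6.2

We use three published results.

1. For $v\in\mathbb R^B$ and $t>0$, let
$$K(v,t)=\min_{v'+v''=v}\big(\|v'\|_1+t\|v''\|_2\big).$$
There is an absolute $c_0>0$ such that a uniform $s\in\{\pm1\}^B$ satisfies $\Pr[\langle s,v\rangle\ge c_0K(v,t)]\ge c_0e^{-t^2/c_0}$ (Montgomery-Smith, 1990).
2. With probability at least $1-\delta$, a sample of $C\epsilon^{-1}(B\log(2/\epsilon)+\log(1/\delta))$ independent points in $\mathbb R^B$ meets every halfspace of probability at least $\epsilon$ (Haussler and Welzl, 1987).
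3. There is a code $\chi:\mathcal Z\to\{\pm1\}^J$, with $J=O(n)$, that is encodable and decodable from $\theta J$ errors in polynomial time. Here $\theta>0$ is absolute (Spielman, 1996).

*The queries.* Take a power of two $B\ge b^2/\delta$ and a pairwise independent hash $\pi:\mathcal Z\to[B]$. With probability at least $1-\delta/2$, distinct elements of $S$ fall in distinct buckets.

Put $t^2=c_0L/2$. Draw $R=Ce^L(B+\log(1/\delta))$ uniform sign vectors $s^1,\dots,s^R$. By results 1 and 2, with probability at least $1-\delta/2$,
$$\max_r\langle s^r,v\rangle\ge c_0K(v,t)\quad\text{for all }v\in\mathbb R^B.\tag{3}$$
Assume both events. The queries are $\phi_{r,j}(z)=s^r_{\pi(z)}\chi_j(z)$. The sum of $\phi_{r,j}$ over $S$ is $\langle s^r,u^j\rangle$, where
$$u^j_i=\sum_{z\in S:\ \pi(z)=i}\chi_j(z)\in\mathbb Z.$$

*Recovering the vectors.* For each $j$, use linear programming to find $\hat u^j$ such that every $\langle s^r,\hat u^j\rangle/b$ is within $\tau$ of its answer. The true $u^j$ is feasible.

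The difference $v=\hat u^j-u^j$ satisfies $|\langle s^r,v\rangle|\le2b\tau$ for all $r$. By (3), we can write $v=v'+v''$ with
$$\|v'\|_1\le Cb\tau,\qquad\|v''\|_2^2\le Cb^2\tau^2/L.$$

Round $\hat u^j$ to the nearest integer vector $\tilde u^j$. Coordinate $i$ is correct unless $|v_i|\ge1/2$. In that case $\max\{|v_i'|,|v_i''|\}\ge|v_i|/2\ge1/4$, so its error is at most
$$2|v_i|\le4|v'_i|+16|v''_i|^2.$$
Summing over $i$ gives
$$\|\tilde u^j-u^j\|_1\le C(b\tau+b^2\tau^2/L).\tag{4}$$

*Recovering the examples.* Suppose bucket $i$ holds $\nu\ge0$ copies of $z$, so that $u_i^j=\nu\chi_j(z)$. Let $\hat\nu$ be an integer median of the numbers $|\tilde u_i^j|$. Decode their signs to an example $\hat z$, and output $\hat\nu$ copies of $\hat z$.

Put $e_i=J^{-1}\sum_j|\tilde u_i^j-u_i^j|$. At least half of these errors are at least $|\hat\nu-\nu|$, so $|\hat\nu-\nu|\le2e_i$.

If $\nu>0$ and $\hat z\ne z$, more than $\theta J$ signs are wrong. Each wrong sign contributes an error of at least $\nu$, so $\nu\le e_i/\theta$.

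The bucket therefore contributes at most $(2+2/\theta)e_i$ to the symmetric difference between the output and $S$. Sum over $i$ and apply (4). Padding or trimming the output to size $b$ at most doubles the difference. ∎

#### 6.1.4 Proof of Lemma 6.3

Note that $\gamma\ge\tau$. Let $T\le N$ be the number of rounds. Let $M$ be a multiple of $b$ that is a sufficiently large polynomial in $n,b,N,1/\delta$.

*The simulator.* It first requests a pool of samples $\tilde z_1,\dots,\tilde z_M$. In each round, after the queries are fixed, it draws independent uniform indices $I_1,\dots,I_b\in[M]$. For each query $\phi$ it uses statistical queries to obtain $\hat\mu$ within $\tau/8$ of $\mathbb E_D\phi$. It answers with
$$\hat\mu+\frac1b\sum_{j=1}^b\phi(\tilde z_{I_j})-\frac1M\sum_{i=1}^M\phi(\tilde z_i),\tag{5}$$
rounded to a multiple of $\tau/8$. Each answer takes at most $70/\tau$ values.

By successive maximal couplings, there are independent $z_1,\dots,z_M\sim D$ with $\Pr[z_i\ne\tilde z_i\mid\text{past}]\le\gamma$. Except with probability $e^{-\gamma M/3}$, at most $2\gamma M$ pairs differ. Call $(z_{I_1},\dots,z_{I_b})$ the *clean batch* of the round.

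*The answers are accurate for the clean batch.* Put $d_i=\phi(\tilde z_i)-\phi(z_i)$. The difference between (5) and the mean of $\phi$ on the clean batch is
$$\Big(\hat\mu-\frac1M\sum_i\phi(z_i)\Big)+\Big(\frac1b\sum_jd_{I_j}-\frac1M\sum_id_i\Big).$$

Given the batch learner's coins, each query is determined by the earlier answers. So at most $N(70/\tau)^N$ queries can occur. By Hoeffding's inequality and a union bound, the first bracket is at most $\tau/4$ in absolute value for all of them, except with probability $\delta/8$.

For the second bracket, condition on both pools and the query. The variables $d_{I_j}$ are independent, lie in $[-2,2]$, and have variance at most $8\gamma$. By Bernstein's inequality, the bracket exceeds $\tau/2$ in absolute value with probability at most
$$2\exp\big(-b\tau^2/(70\gamma)\big)\le2e^{-L/70}\le\delta/(8N).$$
Including the rounding, all answers are within $\tau$ of the clean batch means with probability at least $1-\delta/2$.

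*The clean batches are almost fresh.* Let $Y_t$ consist of the batch learner's coins and all clean batches and answers before round $t$. The coins are independent of the clean pool. Hence the mutual information between $Y_t$ and $(z_1,\dots,z_M)$ is at most
$$H=(n+1)bT+N\log(70/\tau).$$

Partition $[M]$ at random into groups of size $b$. The groups of examples are independent, so their mutual informations with $Y_t$ sum to at most $H$. A random group therefore has average information at most $bH/M$.

Repeated indices occur with probability at most $b^2/M$. By Pinsker's inequality, the joint law of $Y_t$ and the next clean batch is within
$$b^2/M+\sqrt{bH/M}\le\delta/(2T)\tag{6}$$
of $\mathrm{Law}(Y_t)\otimes D^b$.

*The batch adversary.* Given the past, the current queries and the current batch, it draws answers from their conditional law in the simulation. It treats the batches it has seen as the clean ones. This law does not depend on the learner's coins, because the simulator interacts with the learner only through queries and answers. If the answers are invalid, or the conditioning event has probability zero, it returns exact means.

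Summing (6) over the rounds and adding the probability of an invalid answer shows that the output laws are within $\delta$. ∎

### 6.2 Proof of Corollary 4.1.1

An all-knowing adversary can foresee which decoded examples will be used. We therefore run $A$ many times and select the best result.

Let $\epsilon$ be the expected error of $A$. Call a run *good* if its error is at most $\epsilon+\delta$. By Markov's inequality, a run is good with probability at least $\delta/2$.

For a multiset $S$, let $q(S)$ be the probability of a good run on $m$ independent uniform draws from $S$. Take $S\sim D^M$, where $M\ge Cm^2/\delta^3$ is a multiple of $b$. Then $\mathbb Eq(S)\ge\delta/2-m^2/M$. Changing one element changes $q$ by at most $m/M$, so its variance is at most $m^2/M$. Hence $q(S)\ge\delta/4$ with probability at least $1-\delta$.

Decode the $M/b$ batches using Lemma 6.2 with $L=1$. With probability at least $1-\delta$, every possible result $S'$ differs from $S$ in a fraction at most
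$$C(\rho+b\rho^2)\le\delta/(8m).$$
Then $q(S')\ge\delta/8$.

Store $R=CnM/\delta^2$ independent index tuples and coin strings in the initialization. Apply them to the sorted $S'$ to obtain $R$ classifiers. There are at most $2^{(n+1)M}$ multisets. By a union bound, every $S'$ with $q(S')\ge\delta/8$ yields a good run, except with probability $2^{(n+1)M}e^{-R\delta/8}\le\delta$.

Finally, estimate the errors of the $R$ classifiers by averaging batch queries over polynomially many further batches. Apply Hoeffding's inequality with a union bound over all $R\,2^{(n+1)M}$ possible classifiers. The estimates are accurate to $2\rho$, except with probability $\delta$.

The best-scoring classifier has expected error at most $\epsilon+5\delta+4\rho$. Rescale $\delta$ and apply Lemma 6.1(ii), whose answers are valid for every admissible choice of errors. ∎

### 6.3 Proof of Theorem 4.2

**Upper bound.** Let $T=\lfloor N^{a}\rfloor$ for a small absolute $a>0$. Decode $T$ batches using Lemma 6.2, with $L=\frac12\log N$ and failure probability $T^{-2}$ each. Since $N\ge(nb)^C$, Lemma 6.1(ii) gives a scheme of size at most $N$.

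Except with probability $1/T$, each decoded batch has at most $\Delta=\lceil C_0k\rceil$ replaced examples, for an absolute $C_0$. Output any $h\in\mathcal H$ that makes at most $\Delta$ mistakes on every decoded batch. The target qualifies. Any such $h$ makes fewer than $j=2\Delta+1$ mistakes on every true batch.

Suppose first that $j>b$. Then $k/b$ is bounded below by a constant. Since $\rho\le c$, this forces $b\rho\ge\log N$, and the claimed bound is trivial.

Now let $j\le b$. Put $u=T^{-1/(2j)}$, and consider a classifier with error $\epsilon\ge8ju/b$. We claim it makes at least $j$ mistakes on a batch with probability at least $T^{-1/2}$.

- If $u\ge1/4$, the mean number of mistakes is at least $2j$, so the probability is at least $1/2$.
- If $u<1/4$, take $j$ disjoint groups of $\lfloor b/j\rfloor$ examples. Each contains a mistake with probability at least $\min\{1/2,\epsilon b/(4j)\}\ge u$. All of them do so with probability at least $u^j=T^{-1/2}$.

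Some such classifier therefore survives with probability at most $2^ne^{-\sqrt T}\le1/T$. The expected error is at most $8ju/b+2/T$. Since $j=\Theta(k)$ and $T\ge b^2$, this is the stated bound. The argument covers all admissible answers simultaneously.

**Lower bound.** Let $\mathcal H$ be the parities $h_a(x)=\langle a,x\rangle\bmod2$. Put
$$\omega=c_1\min\{1,k/b\}N^{-C_1/k}.$$
Under $D_a$, the example is $(0,0)$ with probability $1-\omega$. Otherwise it is $(x,h_a(x))$ with $x$ uniform. Define $D_*$ in the same way, with an independent uniform label in place of $h_a(x)$. Draw $a$ uniformly.

For each gradient entry $\phi$, the adversary moves the batch mean to $\mathbb E_{D_*}\phi$ whenever this takes at most $\rho/4$. Otherwise it adds no error.

Fix the initialization. The *reference run*, which always uses $\mathbb E_{D_*}\phi$, is deterministic. It has $N$ queries and an output $h_*$, none of which depend on $a$. We show that the actual run equals it with probability at least $4/5$. Let $C_2$ be a large constant.

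*Case $b\rho\ge C_2\log N$.* We have
$$\mathbb E_{D_a}\phi-\mathbb E_{D_*}\phi=\omega\hat\psi(a),\qquad\psi(x)=\tfrac12\big(\phi(x,0)-\phi(x,1)\big).$$
By Parseval's identity, at most $64/\rho^2$ values of $a$ make this exceed $\rho/8$ in absolute value. Over all queries, the probability of such an $a$ is at most $64N\rho^{-2}2^{-n}\le1/10$.

Under $D_a$, the variance of $\phi$ is at most $4\omega\le8c_1b\rho^2/\log N$. By Bernstein's inequality, its batch mean deviates by more than $\rho/8$ with probability at most
$$2\exp\big(-cb\rho^2/(\omega+\rho)\big)\le1/(10N),$$
provided $c_1$ is small and $C_2$ is large.

*Case $b\rho<C_2\log N$.* Here $b\rho\le k\le(1+C_2)b\rho$. For small $c_1$ and large $C_1$,
$$\omega\le(\rho/50)(10N)^{-16/(b\rho)}.$$
A batch has more than $b\rho/16$ examples other than $(0,0)$ with probability at most $(16e\omega/\rho)^{b\rho/16}\le1/(10N)$. Otherwise, both the batch mean and $\mathbb E_{D_*}\phi$ are within $\rho/8$ of $\phi(0,0)$.

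In both cases a union bound proves the claim. By Parseval's identity again, $h_*$ disagrees with $h_a$ on at least a quarter of the cube for all but four values of $a$. So the error is at least $\omega/4$ with probability at least $1/2$. Averaging over the initialization gives $\mathcal E\ge\omega/8$. ∎

#### 6.3.1 Proof of Corollary 4.2.1

Put $\rho_*=\sqrt{\varepsilon\log N/b}$. The assumptions give $b\rho_*\ge\sqrt C\log N$ and $\rho_*\le\varepsilon$.

If $\rho$ is a sufficiently small constant multiple of $\rho_*$, then (2) gives $\mathcal E\le\varepsilon$. If $\rho$ exceeds a sufficiently large constant multiple of $\rho_*$, the lower bound gives $\mathcal E>\varepsilon$. ∎

### 6.4 Proof of Theorem 4.3

(a) For each of the $N$ gradient entries, draw an independent, uniformly shifted grid of spacing $\rho/8$. In the *ideal run*, take $\bar g+r$ to be the grid point nearest to the population mean of that entry.

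This run is independent of $S$. By Hoeffding's inequality, all its queries have sample means within $\rho/8$ of their population means, except with probability $\delta/2$. On that event, the ideal run is a valid run of (1).

The SQ learner estimates each population mean to within $\delta\rho/(32N)$ and rounds it to the same grid. Along the ideal run, each query is independent of its own shift. Its mean is therefore this close to a cell boundary with probability at most $\delta/(2N)$. So the SQ learner reproduces the ideal run, except with probability $\delta/2$.

(b) For the upper bound, decode $S$ once, with $L=\frac12\log N$ and failure probability $1/b$. Output a member of $\mathcal H$ with at most $\Delta$ mistakes on the result. It makes at most $2\Delta$ mistakes on $S$.

By Chernoff's inequality and a union bound over $\mathcal H$, its error is at most $C(k+n)/b$, except with probability $e^{-n}$. Since $\log N\le n$, the inequality of means gives
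$$\rho\le\frac nb+\frac{b\rho^2}{\log N}.$$
This proves the upper bound.

For the lower bound, a class that shatters $n$ points forces expected error $c\min\{1,n/b\}$ on every learner with $b$ examples (Ehrenfeucht et al., 1989). If $b\rho<\log N$, then $b\rho^2/\log N\le n/b$, and this suffices.

Otherwise, use the lower bound argument of Section 6.3. It never used independence between batches, so it gives $c\min\{1,b\rho^2/\log N\}$ here too. ∎

### 6.5 Proof of Theorem 4.4

It suffices to replace Lemma 6.1.

For part (i), take batch answers with tolerance $\beta/2$. Set to zero those of absolute value at most $\beta/2$, and clip the rest to $[-1,1]$. The results are within $\beta$ of the batch means, and they vanish whenever those means do. They are therefore admissible perturbations. The batch learner then performs the stochastic rounding itself.

For part (ii), use the same network without the thresholds. Give each Boolean query $\phi$ a group of $C\xi^{-2}\log(Tq/\delta)$ registers, each with gradient $\phi(z)$. Zero gradients remain zero. The clocks still advance, because $1-\beta\ge\rho$.

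The circuit averages the rounded gradients in each group. By Hoeffding's inequality, all averages are within $\beta+\xi$ of the batch means, except with probability $\delta$.

If $\beta>0$, take $\xi=\beta$. The two tolerances are then those of Lemma 6.1 with $2\beta$ in place of $\rho$. The proof of Theorem 4.1 applies after rescaling $\delta$.

If $\beta=0$, take $\xi=c/b$ and apply Lemma 6.2 with $L=1$ and failure probability $\delta/m$. Its bound is below one, so each batch is recovered exactly. Taking one uniform element from each of $m$ batches gives $m$ independent samples from $D$, up to total variation $O(\delta)$. Rescaling $\delta$ completes the proof. ∎
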